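# Latent Types without Separation in Event-study: Minimax Rates and Honest Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** A type-specific parallel trend assumption lets untreated outcomes follow one of $K$ latent paths. Existing inference for this model classifies the units and requires the paths to be far apart. We drop that requirement and determine how accurately the average treatment effect on the treated (ATT) can be learned. With $n$ units and $T_0$ pretreatment periods, the minimax rate is
$$n^{-1/2}+T_0^{-1/2}\Big\{(T_0/n)^{1/(2K)}+n^{-1/(4K-4)}\Big\}.$$
The errors may be serially dependent, with unknown distributions that differ by type and treatment status. Uniform root-$n$ estimation is possible exactly when $T_0$ is at least of order $n$. Below that order, classifying units into finitely many groups and comparing within groups is never rate optimal. We also find the minimax rate at every level of separation, and construct one confidence interval that is valid without separation and has optimal length at all levels.

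**Keywords**: event-study, difference-in-differences, latent types, weak separation, minimax rate, honest inference

**JEL classification codes**: C13, C14, C23

## 1 Introduction

Difference-in-differences is biased when treated and control units would have followed different trends. Shin (2024) addresses this by requiring parallel trends only among units that share a latent type $k_i\in\{1,\dots,K\}$:
$$\mathbf E[Y_{it}(\infty)-Y_{i,t-1}(\infty)\mid k_i,D_i]=\delta_t(k_i).\tag{1}$$
Here $Y_{it}(\infty)$ is the untreated potential outcome and $D_i$ indicates treatment. Shin clusters the units on their pretreatment outcomes and runs diff-in-diff within clusters. If the mean squared gap between any two type paths has a positive limit, and $T_0$ grows like a power of $n$, then all units are classified correctly with probability approaching one. Root-$n$ inference follows.

This argument is silent when two paths are close. Close types can have very different treatment probabilities, so a gap too small for classification can still bias the ATT by many standard errors. Shin's simulations indeed find the estimator less robust to weak separation than to a wrong number of types. We therefore ask what finitely many types deliver when separation is not assumed.

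Some link between pretreatment and post-treatment gaps is needed for identification. We assume that the post-treatment gap between two types is at most a multiple of their typical pretreatment gap, and that the pretreatment gap is spread over time. Separation in Shin's sense implies both conditions, and neither condition bounds any gap away from zero.

Our main result is the minimax rate for the ATT as a function of $n$, $T_0$, $K$ and the separation. The upper and lower bounds match up to constants. With no separation, the rate has three regimes.

| Pretreatment length | Minimax rate |
|---|---|
| $T_0\le n^{(K-2)/(2K-2)}$ | $T_0^{-1/2}\,n^{-1/(4K-4)}$ |
| $n^{(K-2)/(2K-2)}\le T_0\le n$ | $T_0^{-(K-1)/(2K)}\,n^{-1/(2K)}$ |
| $T_0\ge n$ | $n^{-1/2}$ |

Three conclusions follow. Firstly, when $T_0=o(n)$, no interval of width $O(n^{-1/2})$ is uniformly valid. Secondly, in that range finite support is worth more than classification can extract. Within-cluster comparisons have worst-case bias of order at least $T_0^{-1/2}$, whichever classifier is used. The optimal rate is smaller, and for serially independent errors it vanishes even with $T_0$ fixed. Thirdly, robustness costs nothing in rate when the $K$ types are in fact separated. Our interval then has width $O(n^{-1/2})$, and for this the mean squared gaps need only be of order $1/T_0$.

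The estimator assigns no unit to a type. It imputes the counterfactual with polynomials that are linear in each of several distant pretreatment windows. Such polynomials are nearly unbiased whatever the error distribution. They are fitted by minimizing the largest cross-product of residuals from different windows. At the type level these residuals lie in a $K$-dimensional space, and this forces most of them to be small.

This paper contributes to the literature on grouped heterogeneity in panels, following Bonhomme and Manresa (2015). Dzemski and Okui (2021) allow some misclassification, and Akgun and Okui (2025) develop inference conditional on estimated groups without separation. Armstrong, Weidner and Zeleneev (2022) give bias-aware intervals for regression coefficients under weak factors. Deaner, Hsiang and Zeleneev (2025) obtain root-$n$ inference with continuous latent heterogeneity and $T_0=o(n)$. Their conditions make units with similar paths have similar treatment probabilities, which we do not require. Our link between gaps is a type-level version of the relative magnitude bounds of Rambachan and Roth (2023).

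The paper also relates to work on proxies and finite mixtures. Miao, Geng and Tchetgen Tchetgen (2018), Imbens, Kallus and Mao (2021) and Saha, Bates and Shah (2026) adjust for latent confounders under rank conditions, which degenerate as types merge. Ahn and Kasahara (2026) study event studies with latent Markov types. The closest rate results concern the mixing distribution in a known parametric family. Heinrich and Kahn (2018) and Wu and Yang (2020) obtain $n^{-1/(4K-2)}$, and Doss, Wu, Yang and Zhou (2023) obtain $(d/n)^{1/4}+n^{-1/(4K-2)}$ for $d$-dimensional Gaussian mixtures. Our target and exponents are different, and our component distributions are unknown. We borrow moment matching and spectral projection from these papers, and cross-view moments from Anandkumar, Hsu and Kakade (2012).

Section 2 gives the model and Section 3 the procedure. Section 4 states the main results, and Section 5 extends them. Proofs are in the Appendix.

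## 2 Model

We observe $n$ i.i.d. units in periods $t=-T_0-1,\dots,0$. Units with $D_i=1$ are treated at $t=0$, and $Y_{it}=Y_{it}(\infty)$ when $D_i=0$. Write
$$X_{it}=Y_{it}-Y_{i,t-1}\quad(-T_0\le t<0),\qquad Z_i=Y_{i0}-Y_{i,-1}.$$
The target is $\beta=\mathbf E[Y_{i0}-Y_{i0}(\infty)\mid D_i=1]$. The type-specific ATT $\beta(k)$ conditions also on $k_i=k$. Fix an integer $K\ge2$ and a constant $M\ge1$.

**Assumption 1** (Type-Specific Parallel Trend and No Anticipation). *Equation (1) holds for $-T_0\le t\le0$, and $\mathbf E[Y_{it}-Y_{it}(\infty)\mid k_i,D_i]=0$ for $t<0$. Also $|\delta_t(k)|\le M$ and $|\beta(k)|\le M$.*

**Assumption 2** (Finite Support and Overlap). *For some unknown $K_0\le K$, $k_i\in\{1,\dots,K_0\}$. Each of the $2K_0$ values of $(k_i,D_i)$ has probability at least $1/M$.*

We next divide the pretreatment period into windows. Let $m_1=0$, $m_2=1$ and $m_j=3m_{j-1}-1$ for $j\ge3$. Set
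$$J=4K+3,\qquad B=Jm_K+2K.$$
Assume $T_0\ge2B$, let $\ell=\lfloor T_0/(2B)\rfloor$, and define
$$\mathcal W_b=\{-2b\ell,\dots,-(2b-1)\ell-1\},\qquad b=1,\dots,B.$$
Each window has $\ell$ periods. It lies at distance at least $\ell+1$ from the other windows and from $t=0$.

The errors are $U_{it}=X_{it}-\delta_t(k_i)$ for $t<0$ and $U_{i0}=Z_i-\delta_0(k_i)-D_i\beta(k_i)$. They have mean zero given $(k_i,D_i)$.

**Assumption 3** (Weakly Dependent Errors). *Given $(k_i,D_i)$, each $U_{it}$ has $L^{4B+1}$ norm at most $M$, and the strong mixing coefficients of $\{U_{it}\}_{t\le0}$ satisfy $\alpha[j]\le M\exp(-j^{1/M})$ and $\alpha[\ell+1]\le1/n$.*

The last inequality follows from the preceding one once $T_0$ exceeds a power of $\log n$. For moving averages of order at most $\ell$, it holds with $T_0$ fixed. The error distribution may otherwise vary freely with $t$, $k_i$ and $D_i$.

Define the distance between two types as
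$$d(k,k')=\Big(\sum_{t=-T_0}^{-1}\big(\delta_t(k)-\delta_t(k')\big)^2\Big)^{1/2}.$$

**Assumption 4** (Relative Magnitudes). *For all $k,k'$ and $b$,*

**a.** $\big(\delta_0(k)-\delta_0(k')\big)^2\le M\,d(k,k')^2/T_0$;

**b.** $\ell^{-1}\sum_{t\in\mathcal W_b}\big(\delta_t(k)-\delta_t(k')\big)^2\ge d(k,k')^2/(MT_0)$.

Linear trends with arbitrarily close slopes satisfy Assumption 4. Shin assumes $d(k,k')^2/T_0\to c(k,k')>0$ along fixed paths. Differencing partial sums shows that each window average has the same limit, so Assumption 4 then holds for large $M$ and $T_0$. Assumption 3 differs from Shin's error condition in requiring only finitely many moments, in conditioning on $(k_i,D_i)$, and in including period 0.

*Remark 1.* Neither part of Assumption 4 can be dropped. Consider two types, labeled $\pm$, with equal shares among controls. Let all changes be independent given the type, let the untreated change at $t=0$ take values in $\{-1,1\}$, and let $Z_i=0$ for treated units.

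Without part a, give the types identical pretreatment distributions, unequal treated shares, and $\delta_0(\pm)=\pm a$. Then $a$ changes $\beta$ but not the observed distribution.

Without part b, let the pretreatment distributions differ only in $X_{i,-1}\in\{-1,1\}$, with means $\pm a$. Take $\delta_0(\pm)=\pm1/(8a\sqrt{T_0})$ and treated shares $1/2\pm1/(16a)$. The observed distribution is the same for $a=1/4$ and $a=1/2$, while $\beta=-1/(64a^2\sqrt{T_0})$. So no rate better than $T_0^{-1/2}$ is possible.

Let $\mathcal P$ be the set of distributions satisfying Assumptions 1–4. The separation of $P\in\mathcal P$ is $\Delta(P)=\min_{k\ne k'}d(k,k')$ if $K_0=K$, and $\Delta(P)=0$ otherwise. Let
$$\mathcal P(\Delta)=\{P\in\mathcal P:\Delta(P)\ge\Delta\},$$
so that $\mathcal P(0)=\mathcal P$. Shin's setting has $\Delta$ of order $\sqrt{T_0}$.

## 3 Estimation

The procedure uses two constants $\kappa,\kappa'$ and the rates
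$$\lambda_j=\min\Big\{1,\max\big\{(T_0/n)^{\frac1{2j}},\,n^{-\frac1{4j-4}}\big\}\Big\},\qquad \rho_j=n^{-1/2}+T_0^{-1/2}\lambda_j\qquad(j\ge2).$$
Set $\rho_1=n^{-1/2}$. Then $\rho_j$ is nondecreasing in $j$. Split the units into two halves.

**Step 1 (project each window).** Let $X_i^b$ collect $X_{it}$ over $\mathcal W_b$, and let $X_i^{-b}$ stack the other windows. Let $\hat H_b$ be the first-half average of $X_i^b(X_i^{-b})^\top$. Let the columns of $\Pi_b$ be its top $K$ left singular vectors; if $\ell<K$, take $\Pi_b=[I_\ell\ \ 0]$. For second-half units, set
$$x_i^b=\Pi_b^\top X_i^b\in\mathbb R^K,\qquad x_i=(x_i^1,\dots,x_i^B).$$
From now on, $\mathbb E_0$ and $\mathbb E_1$ denote second-half sample averages over control and treated units.

Let $\mathcal H$ be the space of polynomials in $x=(x^1,\dots,x^B)$ whose monomials contain at most one coordinate from each window. Two polynomials are *disjoint* if they depend on disjoint sets of windows.

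For $h\in\mathcal H$, let $S_x(h)$ be the sum of the absolute values of the nonconstant coefficients of $u\mapsto h(x+u)$. This measures sensitivity to noise at $x$. Let $N_x(h)=|h(x)|+S_x(h)$. Write $\hat S(h)$ and $\hat N(h)$ for the second-half averages of $S_{x_i}(h)$ and $N_{x_i}(h)$. For a vector of polynomials, $\hat N$ is summed over the entries.

**Step 2 (impute the counterfactual).** Over pairwise disjoint $h_1,\dots,h_J\in\mathcal H$, minimize
$$\widehat Q(h_1,\dots,h_J)=\max_{a\ne a'}\mathbb E_0\big[(Z-h_a)(Z-h_{a'})\big]+\frac{\kappa}{\sqrt n}\max_a\big\{\hat S(h_a)+\hat S(h_a)^2\big\}\tag{2}$$
to within $1/n$. If the infimum is not finite, take all $h_a=0$. With solution $(\hat h_1,\dots,\hat h_J)$, set
$$\tilde\beta=\operatorname*{median}_{a\le J}\ \mathbb E_1[Z-\hat h_a].$$
A squared residual would contain the variance of $h_a(x_i)$ and cause attenuation bias. The cross-products in (2) do not contain it.

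**Step 3 (form the interval).** Call $(w,g,h)\in\mathcal H^K\times\mathcal H^K\times\mathcal H$ *admissible* if the entries of $w$ are disjoint from $h$ and from the entries of $g$, and
$$\big\|\mathbb E_0[wg^\top]-I_K\big\|+\frac\kappa{\sqrt n}\hat N(w)\hat N(g)\le\frac12.\tag{3}$$
Here $\|\cdot\|$ is the Euclidean or operator norm. Each admissible triple gives a closed interval with center $\mathbb E_1[Z-h]$ and half-width
$$\frac{\kappa(1+\hat N(h))}{\sqrt n}+2\Big(\|\mathbb E_1g\|+\frac{\kappa\hat N(g)}{\sqrt n}\Big)\Big(\big\|\mathbb E_0[w(Z-h)]\big\|+\frac{\kappa\hat N(w)(1+\hat N(h))}{\sqrt n}\Big).\tag{4}$$
Let $\mathcal C$ be the intersection of $[\tilde\beta-\kappa'\rho_K,\ \tilde\beta+\kappa'\rho_K]$ with all these intervals. Let $\hat\beta$ be the point of $\mathcal C$ nearest to $\tilde\beta$, with $\hat\beta=\tilde\beta$ if $\mathcal C$ is empty.

Condition (3) certifies from the data that all $K$ types are distinguishable. When it holds, the matrix identity of Miao, Geng and Tchetgen Tchetgen (2018) bounds the remaining bias, which gives (4). Restricting all polynomials to rational coefficients makes the procedure measurable and, by continuity, preserves the bounds below.

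## 4 Asymptotic Theory

For $\Delta\ge0$, define
$$r(\Delta)=\frac1{\sqrt n}\left(\frac1{\Delta_*^{K-1}}+\frac1{\sqrt{T_0}\,\Delta_*^{2K-3}}\right),\qquad\Delta_*=\min\big\{1,\max\{\Delta,\lambda_K\}\big\}.\tag{5}$$
Both $r(0)$ and $\rho_K$ are of the order displayed in the abstract.

**Theorem 1.** *Fix $\eta\in(0,1/4)$. There are constants $\kappa,\kappa',C,n_0$, depending only on $(K,M,\eta)$, with the following property. For all $n\ge n_0$, $T_0\ge2B$ and $P\in\mathcal P$, with probability at least $1-\eta$,*
$$\beta\in\mathcal C,\qquad \operatorname{length}(\mathcal C)\le C\,r(\Delta(P)),\qquad|\hat\beta-\beta|\le C\min\big\{\rho_{K_0},\,r(\Delta(P))\big\}.$$

The procedure uses neither $\Delta(P)$ nor $K_0$. The bound $\rho_{K_0}$ shows that overstating the number of types does not slow the worst-case rate of the estimator. The next theorem shows that $r(\Delta)$ cannot be improved, even by a researcher who knows $\Delta$.

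**Theorem 2.** *Fix $\eta\in(0,1/4)$, and let $M$ exceed a constant depending only on $K$. There is $c>0$, depending only on $(K,\eta)$, such that the following hold for all $n$, $T_0\ge2B$ and $0\le\Delta\le\sqrt{T_0}$.*

**a.** *For every estimator $\check\beta$, some $P\in\mathcal P(\Delta)$ has $P\{|\check\beta-\beta|\ge c\,r(\Delta)\}\ge(1-\eta)/2$.*

**b.** *Every interval with coverage at least $1-\eta$ on $\mathcal P(\Delta)$ has, under some $P\in\mathcal P(\Delta)$, length at least $c\,r(\Delta)$ with probability at least $1-3\eta$.*

*Both statements remain true if the pretreatment errors are known to be i.i.d. standard normal.*

Thus unknown error distributions and weak serial dependence have no cost in rate. Since $\sqrt n\,r(\Delta)$ is bounded exactly when $\Delta_*$ is bounded away from zero, we obtain the following.

**Corollary 1.** *Let $M$ be as in Theorem 2, and let $T_0$ and $\Delta\le\sqrt{T_0}$ vary as $n\to\infty$. Intervals of length $O(n^{-1/2})$ with uniform coverage on $\mathcal P(\Delta)$ exist if and only if $\liminf(\Delta+T_0/n)>0$.*

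The exponents can be understood as follows. Treating types within distance $\lambda\le1$ as identical creates a bias of order $\lambda/\sqrt{T_0}$. Interpolating $\delta_0$ across the remaining types takes a polynomial with sensitivity $R=\lambda^{2-K}/\sqrt{T_0}$. The sampling error in (2) is of order $(R+R^2)/\sqrt n$, and it should not exceed the squared bias. The term $R$ gives $\lambda\ge(T_0/n)^{1/(2K)}$, and the term $R^2$ gives $\lambda\ge n^{-1/(4K-4)}$.

We now compare this with classification. Let $\hat k_1,\dots,\hat k_n\in\{1,\dots,G\}$ be arbitrary functions of the pretreatment data, with $G$ fixed. Let $\hat\beta^{\mathrm{cl}}$ be the average of the within-group diff-in-diff estimates, weighted by numbers of treated units, with empty averages set to zero. This includes the aggregated estimator of Shin (2024).

**Proposition 1.** *Let $k_i$ be uniform on $\{1,\dots,K\}$, with $\Pr\{D_i=1\mid k_i\}=k_i/(K+1)$. Let $Y_{i,-T_0-1}=0$, $\delta_t(k)=k/\sqrt{T_0}$ and $\beta(k)=0$, and let the errors be i.i.d. standard normal given $(k_i,D_i)$. There is $c>0$, depending only on $K$, such that if $T_0/n\to0$,*
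$$\Pr\big\{\hat\beta^{\mathrm{cl}}-\beta\ge c\,T_0^{-1/2}\big\}\to1.$$

This design has $\Delta(P)=1$, so Theorem 1 gives an error of order $n^{-1/2}$ on the same data.

*Remark 2.* These results concern rates for fixed $K$. The constants are conservative, $B$ grows exponentially in $K$, and Steps 2–3 are nonconvex problems, although their dimension does not grow with $n$ or $T_0$. We make no claim about performance in small samples.

## 5 Extensions

### 5.1 Treatment effect heterogeneity

Some features of heterogeneity can be learned without recovering the types. In Shin's application, the type with the steeper untreated trend has the larger effect. A parameter that expresses this pattern is
$$\gamma=\operatorname{Cov}\big(\beta(k_i),\,\delta_0(k_i)\mid D_i=1\big).$$
Let $\hat\gamma_{aa'}$ be the sample covariance of $Z_i-\hat h_a(x_i)$ and $\hat h_{a'}(x_i)$ among second-half treated units. Set $\hat\gamma=\operatorname{median}_a\operatorname{median}_{a'\ne a}\hat\gamma_{aa'}$.

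**Corollary 2.** *The conclusions of Theorem 1 hold jointly with $|\hat\gamma-\gamma|\le C\rho_{K_0}$.*

### 5.2 Staggered adoption

Let $E_i\ge0$ be the treatment date, and fix a cohort $e$ and a period $t\ge e$. Keep the units with $E_i=e$ or $E_i>t$, and put $D_i=\mathbf 1\{E_i=e\}$ and $Z_i=Y_{it}-Y_{i,e-1}$. Replace $\delta_0(k)$ by $\sum_{s=e}^t\delta_s(k)$. Given their number, the retained units are i.i.d. If their distribution satisfies Assumptions 1–4, Theorem 1 therefore applies to the ATT of cohort $e$ at time $t$. A union bound covers any fixed number of cohorts and periods.

## 6 Conclusion

We have determined the minimax rate for the ATT under type-specific parallel trends at every level of separation. Root-$n$ inference requires either a total pretreatment distance between types comparable to one period's noise, or about as many periods as units. When both fail, finite support still yields polynomial rates whose exponents depend on the number of types. Within-cluster comparisons do not attain the worst-case rate, while one interval that avoids classification attains the optimal rate at every separation.

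## References

Ahn, Y. and H. Kasahara (2026). Event-study designs for discrete outcomes with latent transition heterogeneity. arXiv:2603.07914.

Akgun, O. and R. Okui (2025). Robust inference methods for latent group panel models under possible group non-separation. arXiv:2511.18550.

Anandkumar, A., D. Hsu and S. Kakade (2012). A method of moments for mixture models and hidden Markov models. *Conference on Learning Theory*.

Armstrong, T., M. Weidner and A. Zeleneev (2022). Robust estimation and inference in panels with interactive fixed effects. arXiv:2210.06639.

Bonhomme, S. and E. Manresa (2015). Grouped patterns of heterogeneity in panel data. *Econometrica* 83.

Deaner, B., C.-W. Hsiang and A. Zeleneev (2025). Simple specification-free causal inference in large panels. arXiv:2503.20769.

Doss, N., Y. Wu, P. Yang and H. Zhou (2023). Optimal estimation of high-dimensional Gaussian location mixtures. *Annals of Statistics* 51.

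Doukhan, P. (1994). *Mixing: Properties and Examples*. Springer.

Dzemski, A. and R. Okui (2021). Convergence rate of estimators of clustered panel models with misclassification. *Economics Letters* 203.

Heinrich, P. and J. Kahn (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics* 46.

Imbens, G., N. Kallus and X. Mao (2021). Controlling for unmeasured confounding in panel data using minimal bridge functions. arXiv:2108.03849.

Miao, W., Z. Geng and E. Tchetgen Tchetgen (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105.

Rambachan, A. and J. Roth (2023). A more credible approach to parallel trends. *Review of Economic Studies* 90.

Rankin, R. (1955). The closest packing of spherical caps in $n$ dimensions. *Proceedings of the Glasgow Mathematical Association* 2.

Saha, A., S. Bates and D. Shah (2026). Causal inference with categorical unobserved confounder via mixture learning. arXiv:2605.19006.

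Shin, M. (2024). Finitely heterogeneous treatment effect in event-study. arXiv preprint, first posted April 2022; version of September 26, 2024.

Tikhomirov, K. (2018). Sample covariance matrices of heavy-tailed distributions. *International Mathematics Research Notices*. arXiv:1606.03557.

Wu, Y. and P. Yang (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics* 48.

# APPENDIX

Throughout, write
$$T=T_0,\quad\varepsilon=n^{-1/2},\quad L=T^{-1/2},\quad\mu_k=\delta_0(k),\quad s_n=(T/n)^{1/4}+(T/n)^{1/2}.$$
In Appendices A and B, constants depend only on $(K,M,\eta)$ and $n\ge n_0$. The value of $C$ may change between lines.

If $T\le n$ and $j\ge2$, the definition of $\lambda_j$ gives
$$\varepsilon\le L\lambda_j^{\,j},\qquad\varepsilon\le\lambda_j^{2j-2},\qquad s_n\le2\lambda_j,\tag{6}$$
with equality in at least one of the first two. Hence $r(0)$ and $\rho_K$ both lie in $[L\lambda_K,2L\lambda_K]$. If $T>n$, then $\lambda_j=1$ and $Ls_n\le2\varepsilon$, and $r(0)$ and $\rho_K$ both lie in $[\varepsilon,2\varepsilon]$.

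## A Preliminary results

We use three published inequalities.

1. *Davydov's inequality* (Doukhan 1994, Section 1.2.2). If the σ-fields generated by $\xi$ and $\xi'$ have strong mixing coefficient $\alpha$, then $|\operatorname{Cov}(\xi,\xi')|\le8\alpha^{1/2}\|\xi\|_{L^4}\|\xi'\|_{L^4}$.

2. *Rosenthal's inequality under mixing* (Doukhan 1994, Section 1.4.1, Theorem 2). Let $q$ be even, and let $\{\xi_t\}$ be centered with $\sum_j(j+1)^{q-2}\alpha[j]^{1/(q+1)}<\infty$. Then $\|\sum_t\xi_t\|_{L^q}\le C(\sum_t\|\xi_t\|_{L^{q+1}}^2)^{1/2}$, where $C$ depends only on $q$ and the bound on the mixing coefficients.

3. *Tikhomirov (2018, Corollary 2).* Let $\xi_1,\dots,\xi_N\in\mathbb R^p$ be i.i.d. and centered, with identity covariance and $N\ge2p$. Suppose $\mathbf E(v^\top\xi_i)^6\le A$ for all unit vectors $v$. With probability at least $1-1/p$,
$$\Big\|\frac1N\sum_i\xi_i\xi_i^\top-I\Big\|\le C_A\Big(\frac1N\max_i\|\xi_i\|^2+\sqrt{p/N}\Big).$$

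Let $U_i=(U_{it})_{t<0}$. The first two inequalities imply that, given $(k_i,D_i)$,
$$\|v^\top U_i\|_{L^{4B}}\le C\|v\|\ \text{ for all }v,\qquad\mathbf E\|U_i\|^2\le CT,\qquad\operatorname{Var}(\|U_i\|^2)\le CT.\tag{7}$$

The next lemma is a form of Rankin's (1955) bound.

**Lemma 1.** *There is $c_K>0$ such that any $2K+1$ vectors in an inner product space of dimension at most $K$ include two, $v$ and $v'$, with $\langle v,v'\rangle\ge c_K\|v\|\|v'\|$. Consequently, if all pairwise inner products in a family are at most $\Gamma\ge0$, at most $2K$ members have squared norm above $\Gamma/c_K$.*

*Proof.* Consider nonzero vectors with pairwise nonpositive inner products. Project the others onto the orthogonal complement of the first. Their inner products remain nonpositive, and at most one of them becomes zero. By induction on the dimension, there are at most $2K$ such vectors. So the largest inner product among $2K+1$ unit vectors is positive, and by compactness it is at least some $c_K>0$. ∎

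**Lemma 2.** *Let $\Sigma=\mathbf E[U_iU_i^\top]$, and let $\hat\Sigma$ be the first-half average of $U_iU_i^\top$. With probability at least $1-\eta/4$, $\|\hat\Sigma-\Sigma\|\le Cs_n^2$.*

*Proof.* By (7), we may rescale by a constant so that $\Sigma\preceq I$. Pad $U_i$ with zeros to dimension $p=\max\{T,\lceil24/\eta\rceil\}\le CT$. Let $n'=\lfloor n/2\rfloor$ and $N=\max\{n',2p\}$, adding independent copies if $N>n'$.

Take independent $\zeta_i\sim\mathcal N(0,I_p)$ and put $U_i^\pm=U_i\pm(I-\Sigma)^{1/2}\zeta_i$. Each of $U_i^+$, $U_i^-$ and $\zeta_i$ satisfies the conditions of Tikhomirov's inequality. By (7), Chebyshev's inequality and a union bound, all their squared norms are at most $C(p+\sqrt{Np})$ with probability at least $1-\eta/8$. Hence, with probability at least $1-\eta/4$, all three sample second moment matrices are within $C\sqrt{p/N}$ of $I$. Since
$$U_iU_i^\top=\tfrac12U_i^+U_i^{+\top}+\tfrac12U_i^-U_i^{-\top}-(I-\Sigma)^{1/2}\zeta_i\zeta_i^\top(I-\Sigma)^{1/2},$$
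the matrix $N^{-1}\sum_{i\le N}U_iU_i^\top$ is within $C\sqrt{p/N}$ of $\Sigma$.

This proves the claim if $N=n'$. Otherwise $N=2p$. Dropping positive semidefinite summands then gives $\|\hat\Sigma\|\le Cp/n'$, while $\|\Sigma\|\le1\le2p/n'$. ∎

## B Proofs of Theorem 1 and Corollary 2

Let $\delta^b(k)$ collect $\delta_t(k)$ over $\mathcal W_b$. Put $\theta_k^b=\Pi_b^\top\delta^b(k)$ and $\theta_k=(\theta_k^1,\dots,\theta_k^B)$. We always have $\|\theta_k^b-\theta_{k'}^b\|\le d(k,k')$.

### B.1 The projection preserves distances in most windows

**Lemma 3.** *There are $c_1,C_1>0$ such that, with probability at least $1-\eta/2$, all but at most $2K$ windows satisfy*
$$\|\theta_k^b-\theta_{k'}^b\|\ge c_1d(k,k')\quad\text{whenever }d(k,k')\ge C_1s_n.\tag{8}$$

*Proof.* In the first half, let $\hat\pi_k$ be the share of type $k$, and let $\bar X_k$ and $\bar U_k$ be the type means. By Chebyshev's and Markov's inequalities, with probability at least $1-\eta/4$ we have $\hat\pi_k\ge1/M$ and $\|\bar U_k\|^2\le CT/n$ for all $k$. Work on this event and that of Lemma 2.

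Let $H_b=\sum_k\hat\pi_k\bar X_k^b(\bar X_k^{-b})^\top$, which has rank at most $K$. Then
$$\hat H_b-H_b=\hat\Sigma^{b,-b}-\sum_k\hat\pi_k\bar U_k^b(\bar U_k^{-b})^\top,$$
where the superscript selects the corresponding block. Davydov's inequality and (7) give $\|\Sigma^{b,-b}\|\le C\varepsilon\le Cs_n^2$. Thus $\|\hat H_b-H_b\|\le Cs_n^2$. With $\Pi_b^\perp=I-\Pi_b\Pi_b^\top$, Weyl's inequality yields
$$\|\Pi_b^\perp H_b\|\le\sigma_{K+1}(\hat H_b)+\|\hat H_b-H_b\|\le Cs_n^2.$$

Let $A_b$ be the $K_0\times\ell$ matrix with rows $\sqrt{\hat\pi_k}\,(\Pi_b^\perp\bar X_k^b)^\top$. For $b\ne b'$, the matrix $A_b^\top A_{b'}$ is a block of $\Pi_b^\perp H_b$ multiplied by $\Pi_{b'}^\perp$. Its norm is therefore at most $Cs_n^2$.

Choose unit vectors $v_b$ with $\|A_bv_b\|=\|A_b\|$. The vectors $A_bv_b\in\mathbb R^{K_0}$ have pairwise inner products at most $Cs_n^2$. By Lemma 1, $\|A_b\|\le Cs_n$ for all but at most $2K$ windows. In each such window $\|\Pi_b^\perp\delta^b(k)\|\le Cs_n$ for every $k$. Assumption 4-b and $\ell\ge T/(4B)$ then give
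$$\|\theta_k^b-\theta_{k'}^b\|\ge(4BM)^{-1/2}d(k,k')-Cs_n,$$
which implies (8). ∎

Call a window *good* if it satisfies (8). On the event of Lemma 3 there are at least $Jm_K$ good windows.

### B.2 Sample moments

We record two properties of $S$ and $N$. If $h$ and $g$ are disjoint, then
$$N_x(hg)=N_x(h)N_x(g),\qquad S_x(hg)=|h(x)|S_x(g)+|g(x)|S_x(h)+S_x(h)S_x(g).\tag{9}$$
If $h$ depends on at most $m$ windows, re-expanding each monomial gives
$$|h(y)-h(x)|+S_y(h)\le(1+\|y-x\|_\infty)^mS_x(h).\tag{10}$$

Condition on the first half. Let $u_i=x_i-\theta_{k_i}$, and let $u^\nu$ range over the nonconstant monomials of $\mathcal H$. Given $(k_i,D_i)$, each of
$$U_{i0},\qquad u_i^\nu,\qquad U_{i0}u_i^\nu\tag{11}$$
has second moment at most $C$, by (7) and Hölder's inequality. Each also has mean at most $C\varepsilon$ in absolute value. Indeed, a single factor has mean zero. For a product, apply Davydov's inequality to the earliest factor and the product of the others, using $\alpha[\ell+1]\le1/n$.

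A *cell* is the set of second-half units with a given value of $(k_i,D_i)$. Let $\hat p_k$ and $\hat q_k$ be the second-half type shares among control and treated units, and let $q_k=\Pr\{k_i=k\mid D_i=1\}$. By Chebyshev's and Markov's inequalities, the following hold jointly with probability at least $1-\eta/2$:

- every cell has at least $n/(5M)$ units, and $|\hat q_k-q_k|\le C\varepsilon$;
- every cell average of a variable in (11) is at most $C\varepsilon$ in absolute value;
- every cell average of $(1+\|u_i\|_\infty)^B$ is at most $C$.

The rest of Appendix B takes place on this event and that of Lemma 3. The argument is deterministic from here on, so it applies to data-dependent polynomials.

By (10) in both directions and Jensen's inequality, $\hat S(h)$ and $\max_kS_{\theta_k}(h)$ are within a constant factor of each other. The same holds for $\hat N(h)$ and $\max_kN_{\theta_k}(h)$.

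Write $h(x_i)=h(\theta_{k_i})+\xi_i(h)$. Within a cell, $\xi_i(h)$ is a linear combination of the $u_i^\nu$ whose absolute coefficients sum to at most $C\hat S(h)$. If $h$ and $h'$ are disjoint, then $\xi_i(h)\xi_i(h')$ is such a combination too, with bound $C\hat S(h)\hat S(h')$. Hence, with bars denoting cell averages,
$$\big|\overline{\xi(h)}\big|+\big|\overline{U_0\xi(h)}\big|\le C\varepsilon\hat S(h),\qquad\big|\overline{\xi(h)\xi(h')}\big|\le C\varepsilon\hat S(h)\hat S(h').\tag{12}$$

Let $e_k(h)=\mu_k-h(\theta_k)$, and let $\bar e_k(h)$ be the average of $Z_i-h(x_i)$ over the controls of type $k$. Note that
$$Z_i-h(x_i)=D_i\beta(k_i)+e_{k_i}(h)+U_{i0}-\xi_i(h).$$
We now fix $\kappa$ so large that (12) implies (13)–(15) below.

Firstly, for every $h$,
$$\max_k|\bar e_k(h)-e_k(h)|\le\kappa\varepsilon(1+\hat S(h)),\qquad\big|\mathbb E_1[Z-h]-\beta-\hat q^\top e(h)\big|\le\kappa\varepsilon(1+\hat S(h)).\tag{13}$$

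Secondly, let $\langle v,v'\rangle=\sum_k\hat p_kv_kv_k'$. Let $\hat v$ be the $\hat p$-weighted average of the within-cell variances of $U_{i0}$ among controls. Split the average cross-product into its between-cell and within-cell parts. For disjoint $h,h'$ and $\bar S=\max\{\hat S(h),\hat S(h')\}$, this gives
$$\Big|\mathbb E_0[(Z-h)(Z-h')]-\hat v-\langle\bar e(h),\bar e(h')\rangle\Big|\le\tfrac12\kappa\varepsilon(\bar S+\bar S^2).\tag{14}$$
The number $\hat v$ does not depend on $h$ or $h'$.

Thirdly, let $w$ be disjoint from $g$ and $h$. Let $\mathbf W$ and $\mathbf G$ be the $K_0\times K$ matrices with rows $w(\theta_k)^\top$ and $g(\theta_k)^\top$, and let $\mathbf P=\operatorname{diag}(\hat p)$. Using $|\mu_k|\le M$,
$$\begin{aligned}\|\mathbb E_0[wg^\top]-\mathbf W^\top\mathbf P\mathbf G\|&\le\kappa\varepsilon\hat N(w)\hat N(g),\\ \|\mathbb E_1g-\mathbf G^\top\hat q\|&\le\kappa\varepsilon\hat N(g),\\ \|\mathbb E_0[w(Z-h)]-\mathbf W^\top\mathbf Pe(h)\|&\le\kappa\varepsilon\hat N(w)(1+\hat N(h)).\end{aligned}\tag{15}$$

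### B.3 Stable interpolation

Some distances between types may be tiny while others are of order $\sqrt T$. The next lemma controls sensitivity at all types simultaneously. Its construction is a Neville–Aitken recursion, with a majority polynomial replacing the linear weight at large distances.

**Lemma 4.** *Let $\mathcal T$ be a set of $j\ge1$ types, and let $|f_k-f_{k'}|\le\Lambda d(k,k')$ on $\mathcal T$. Let $\lambda\ge C_1s_n$ and $\underline\lambda=\min\{\lambda,1\}$. Given any $m_j$ good windows, there is $h\in\mathcal H$ depending only on them such that*
$$|h(\theta_k)-f_k|\le C\Lambda\lambda,\qquad S_{\theta_k}(h)\le C\Lambda\underline\lambda^{\,2-j}\qquad(k\in\mathcal T).$$
*If all distances between distinct types in $\mathcal T$ exceed $\lambda$, then also $h(\theta_k)=f_k$ on $\mathcal T$.*

*Proof.* We use induction on $j$. Let $\bar d$ be the diameter of $\mathcal T$. If $\bar d\le\lambda$, take $h$ constant and equal to some $f_k$. This covers $j=1$.

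Otherwise choose $k,k'$ with $d(k,k')=\bar d$, and put $m=m_{j-1}$. Let $h_+$ and $h_-$ be the polynomials for $\mathcal T\setminus\{k'\}$ and $\mathcal T\setminus\{k\}$, both built on the first $m$ windows. Let $v=1$ if $\bar d\le1$, and $v=\max\{m,1\}$ if $\bar d>1$. By the definition of $m_j$, a set $\mathcal B$ of $2v-1$ further good windows is available. Define
$$t_b(x)=\frac{(x^b-\theta_{k'}^b)^\top(\theta_k^b-\theta_{k'}^b)}{\|\theta_k^b-\theta_{k'}^b\|^2},\qquad F=\sum_{\mathcal A\subseteq\mathcal B,\ |\mathcal A|\ge v}\ \prod_{b\in\mathcal A}t_b\prod_{b\in\mathcal B\setminus\mathcal A}(1-t_b).$$
Then $t_b(\theta_k)=1$ and $t_b(\theta_{k'})=0$. By (8), $|t_b(\theta_l)|\le1/c_1$ and $S_{\theta_l}(t_b)\le C/\bar d$ for all $l\in\mathcal T$.

Every term of $F$ has at least $v$ factors $t_b$. The polynomial $1-F$ is the corresponding sum over $|\mathcal A|<v$, so each of its terms has at least $v$ factors $1-t_b$. Therefore $F(\theta_{k'})=0$, $F(\theta_k)=1$, and
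$$N_{\theta_{k'}}(F)+N_{\theta_k}(1-F)\le C\bar d^{-v},\qquad|F(\theta_l)|\le C,\qquad S_{\theta_l}(F)\le C/\bar d\quad(l\in\mathcal T).\tag{16}$$
For $\bar d\le1$ these bounds hold because $F$ is a single $t_b$. For $\bar d>1$ they follow from (9).

Set $G=h_+-h_-$ and
$$h=h_-+FG=h_+-(1-F)G.$$

Consider first $l\in\mathcal T\setminus\{k,k'\}$. By induction, $|G(\theta_l)|\le C\Lambda\lambda$ and $S_{\theta_l}(G)\le C\Lambda\underline\lambda^{3-j}$. The approximation bound follows. By (9), (16) and $\bar d>\lambda\ge\underline\lambda$,
$$S_{\theta_l}(h)\le C\Lambda\big(\underline\lambda^{3-j}+\lambda/\bar d+\underline\lambda^{3-j}/\bar d\big)\le C\Lambda\underline\lambda^{2-j}.$$

At $k'$ we have $h(\theta_{k'})=h_-(\theta_{k'})$, which gives the approximation bound. To control $h_+$ at $\theta_{k'}$, apply (10) starting from $\theta_k$. Together with $|f_k-f_{k'}|\le\Lambda\bar d$ and the induction hypothesis, this gives
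$$N_{\theta_{k'}}(G)\le C\Lambda\big\{(1+\bar d)^m\underline\lambda^{3-j}+\bar d\big\}.$$
Multiply by $N_{\theta_{k'}}(F)\le C\bar d^{-v}$. The product is at most $C\Lambda(\underline\lambda^{3-j}/\bar d+1)$ if $\bar d\le1$, and at most $C\Lambda(\underline\lambda^{3-j}+1)$ if $\bar d>1$. Both are at most $C\Lambda\underline\lambda^{2-j}$, so $S_{\theta_{k'}}(h)$ satisfies the bound. The argument at $k$ is symmetric.

If all distances exceed $\lambda$, the constant case occurs only for singletons. Each recursive step preserves exact interpolation, which proves the last claim. ∎

### B.4 The preliminary estimator

Write $\rho=\rho_{K_0}$. For a pairwise disjoint tuple $\mathbf h=(h_1,\dots,h_J)$, let
$$\Gamma(\mathbf h)=\max_{a\ne a'}\langle\bar e(h_a),\bar e(h_{a'})\rangle,\qquad\Psi(\mathbf h)=\max_a\{\hat S(h_a)+\hat S(h_a)^2\}.$$
Lemma 1 gives $\Gamma\ge0$. By (14),
$$\Gamma+\tfrac12\kappa\varepsilon\Psi\ \le\ \widehat Q-\hat v\ \le\ \Gamma+\tfrac32\kappa\varepsilon\Psi.\tag{17}$$
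In particular, the infimum in Step 2 is finite.

We first construct a tuple with $\Gamma+\varepsilon\Psi\le C\rho^2$. If $K_0=1$, take every $h_a=\mu_1$ and use (13). If $K_0\ge2$, apply Lemma 4 on $J$ disjoint sets of good windows, with
$$f=\mu,\qquad\Lambda=\sqrt M\,L,\qquad\lambda=\max\{\lambda_{K_0},C_1s_n\}.$$
Assumption 4-a permits this value of $\Lambda$. We obtain
$$|e_k(h_a)|\le CL\lambda\le C\rho,\qquad\hat S(h_a)\le CR,\quad\text{where }R=L\lambda_{K_0}^{2-K_0}.$$
If $T\le n$, then (6) shows that $\varepsilon R$ and $\varepsilon R^2$ are at most $(L\lambda_{K_0})^2$. If $T>n$, then $R=L\le\varepsilon$. In both cases $\varepsilon(R+R^2)\le2\rho^2$. Since $\rho\le2$, (13) now gives $|\bar e_k(h_a)|\le C\rho$. So this tuple has the required property.

By (17) and $1/n\le\rho^2$, the fitted tuple satisfies
$$\Gamma(\hat{\mathbf h})+\varepsilon\Psi(\hat{\mathbf h})\le C\rho^2.\tag{18}$$
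By Lemma 1, all but at most $2K$ indices $a$ have $\langle\bar e(\hat h_a),\bar e(\hat h_a)\rangle\le C\rho^2$. Call these indices *accurate*. The shares $\hat p_k$ are bounded below, so (13) and (18) give, for accurate $a$,
$$\max_k|e_k(\hat h_a)|\le C\rho,\qquad\big|\mathbb E_1[Z-\hat h_a]-\beta\big|\le C\rho.\tag{19}$$
More than half of the indices are accurate. Hence $|\tilde\beta-\beta|\le C\rho_{K_0}$. We take $\kappa'$ to be this constant, so that $\beta\in[\tilde\beta-\kappa'\rho_K,\tilde\beta+\kappa'\rho_K]$.

### B.5 The interval

*Coverage.* Let $(w,g,h)$ be admissible and put $\mathbf H=\mathbf W^\top\mathbf P\mathbf G$. By (3) and (15), $\|\mathbf H-I_K\|\le1/2$. Thus $\|\mathbf H^{-1}\|\le2$, $K_0=K$, and $\mathbf W$ and $\mathbf G$ are invertible. It follows that
$$\hat q^\top e(h)=(\mathbf G^\top\hat q)^\top\,\mathbf H^{-1}\,\mathbf W^\top\mathbf Pe(h).$$
Bound the two outer factors by (15) and apply (13). This shows that $|\mathbb E_1[Z-h]-\beta|$ is at most the half-width (4). Hence $\beta\in\mathcal C$.

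*Length.* Let $\Delta_*$ correspond to $\Delta(P)$ in (5), and let $A\ge\max\{1,4C_1\}$ be a constant chosen below. If $\Delta_*\le A\lambda_K$, then
$$\operatorname{length}(\mathcal C)\le2\kappa'\rho_K\le4\kappa'r(0)\le4\kappa'A^{2K-3}r(\Delta(P)).$$

Suppose instead that $\Delta_*>A\lambda_K$. Then $K_0=K$, $T<n$, and all distances between types are at least $\Delta_*$. By (6), $\lambda=\Delta_*/2$ is at least $C_1s_n$. Apply the exact case of Lemma 4, using one set of $m_K$ good windows for $w$ and a second, disjoint set for $g$ and $h$. We obtain
$$g_j(\theta_k)=\mathbf 1\{j=k\},\qquad w_j(\theta_k)=\mathbf 1\{j=k\}/\hat p_k,\qquad h(\theta_k)=\mu_k.$$
The respective values of $\Lambda$ are $1/\Delta_*$, $C/\Delta_*$ and $\sqrt ML$. So, with constants that do not depend on $A$,
$$\hat N(g)+\hat N(w)\le C\Delta_*^{1-K},\qquad\hat N(h)\le C(1+L\Delta_*^{2-K}).$$

Here $\mathbf H=I_K$. By (15) and (6), the left side of (3) is at most $C\varepsilon\Delta_*^{2-2K}\le CA^{2-2K}$. Choose $A$ so that this is at most $1/4$. The triple is then admissible.

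Moreover, $e(h)=0$, $\mathbf G^\top\hat q=\hat q$ and $\varepsilon\hat N(g)\le C$. By (15), the half-width (4) is at most
$$C\varepsilon\Delta_*^{1-K}(1+L\Delta_*^{2-K})=C\,r(\Delta(P)).$$

Finally, $\beta\in\mathcal C$ implies $|\hat\beta-\beta|\le\min\{|\tilde\beta-\beta|,\operatorname{length}(\mathcal C)\}$. This proves Theorem 1. ∎

### B.6 Proof of Corollary 2

Let $a\ne a'$ be accurate. By (12), (18) and (19), the averages of $Z-\hat h_a$ and $\hat h_{a'}$ over treated units of type $k$ are within $C\rho$ of $\beta(k)$ and $\mu_k$. The between-cell part of $\hat\gamma_{aa'}$ is therefore within $C\rho$ of $\gamma$. By (12) and (18), the within-cell part is at most $C\varepsilon\Psi(\hat{\mathbf h})\le C\rho^2$ in absolute value.

For accurate $a$, at most $2K$ of the $4K+2$ indices $a'$ are inaccurate, so the inner median is within $C\rho$ of $\gamma$. More than half of the indices $a$ are accurate, so the outer median is too. ∎

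## C Proof of Theorem 2

It suffices to find two members of $\mathcal P(\Delta)$ whose $n$-sample observed distributions are within $\eta$ in total variation, and whose values of $\beta$ differ by at least a constant times $r(\Delta)$. Part a is then Le Cam's two-point bound. For part b, a valid interval contains both values with probability at least $1-3\eta$ under either distribution. In this section $C$ depends only on $K$, and $c_0\le1/2$ is a small constant depending on $(K,\eta)$.

**Designs.** Let $D_i$ be Bernoulli$(1/2)$. The type shares are $p_k$ among controls and $q_k$ among treated units. Type $k$ has a location $z_k\in[1,K+1]$, and the locations are at least 1 apart. Set $Y_{i,-T-1}=0$ and
$$X_{it}=L\max\{\Delta,\Delta_*\}\,z_{k_i}+U_{it},\qquad U_{it}\overset{iid}\sim\mathcal N(0,1).$$
The untreated change at $t=0$ takes values $\pm1$ with mean $\mu_{k_i}\in[-1/2,1/2]$, independently of the pretreatment errors. For treated units, $Z_i$ is an independent symmetric sign. Then $\beta=-\sum_kq_k\mu_k$.

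For large $M$, such a design belongs to $\mathcal P(\Delta)$ if the shares are at least $1/C$ and $|\mu_k-\mu_{k'}|\le L\Delta_*|z_k-z_{k'}|$.

If $\Delta_*=1$, then $r(\Delta)\le2\varepsilon$. Take $z_k=k$, equal shares and $\mu=0$, and change the mean of the treated sign from 0 to $c_0\varepsilon$. The $n$-sample Kullback–Leibler divergence is at most $c_0^2$, so this pair suffices. From now on $\Delta_*<1$. Then $T<n$ and $\Delta_*\ge\max\{\Delta,\lambda_K\}$.

**A bound on total variation.** With $V_i=L\sum_{t<0}X_{it}$, the triple $(D_i,Z_i,V_i)$ is sufficient. If $\varphi$ is the standard normal density, the triple has density
$$f(0,y,v)=\frac14\sum_kp_k(1+y\mu_k)\varphi(v-\Delta_*z_k),\qquad f(1,y,v)=\frac14\sum_kq_k\varphi(v-\Delta_*z_k).$$
This density is at least $C^{-1}\varphi(v)e^{-(K+1)|v|}$. Put $\psi(v)=\varphi(v)e^{(K+2)|v|}$. If two designs satisfy
$$|f-f'|\le Cc_0\varepsilon\,\psi(v),\tag{20}$$
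then their $\chi^2$ divergence is at most $Cc_0^2/n$. By Pinsker's inequality, the $n$-sample total variation is at most $Cc_0$, which is at most $\eta$ for small $c_0$.

We verify (20) with divided differences. For a set of $m$ distinct nodes, let $\omega(z)=\prod_{z'\ne z}(z-z')^{-1}$. For smooth $F$, there is $\zeta$ in the convex hull of the nodes with
$$\sum_z\omega(z)F(z)=\frac{F^{(m-1)}(\zeta)}{(m-1)!}.\tag{21}$$
Also, for $j\le2K-1$ and $z\in[1,K+1]$,
$$|\partial_z^j\varphi(v-\Delta_*z)|\le C\Delta_*^j\psi(v).\tag{22}$$

**First pair.** Use the nodes $z_k=k$, for which $|\omega(k)|\le1$ and $\sum_k\omega(k)=0$. In both designs let $p_k=1/K$ and $q_k=(1+\omega(k)/2)/K$. Let $\mu=0$ in one design and
$$\mu_k=c_0\varepsilon\Delta_*^{1-K}\omega(k)$$
in the other. By (6), $|\mu_k|\le L\Delta_*/2$, so both designs are in $\mathcal P(\Delta)$. Equations (21) and (22) give (20). The values of $\beta$ differ by
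$$\frac{c_0\varepsilon\Delta_*^{1-K}}{2K}\sum_k\omega(k)^2\ \ge\ C^{-1}c_0\,\varepsilon\Delta_*^{1-K}.\tag{23}$$

**Second pair.** Let $\tau=c_0\varepsilon\Delta_*^{2-2K}$, which is at most $1/2$ by (6). Use the $2K$ nodes $\{1,\dots,K\}\cup\{1+\tau,\dots,K+\tau\}$. The weight $\omega$ is negative on the first set and positive on the second, and $C^{-1}\le\tau|\omega(z)|\le C$. By (21), $\sum_z\omega(z)=\sum_zz\,\omega(z)=0$. So the sums
$$A_0=\sum|\omega(z)|,\qquad A_1=\sum z|\omega(z)|$$
take the same values over either set of $K$ nodes. Both are of order $1/\tau$.

One design places its types at the first set of nodes, and the other at the second. In both, the type at $z$ has
$$q=\frac{|\omega(z)|}{A_0},\qquad p=\frac{z|\omega(z)|}{A_1},\qquad\mu=\frac{L\Delta_*}{2z}.$$
Both designs are in $\mathcal P(\Delta)$. Their densities for treated and control units differ, respectively, by
$$\frac1{4A_0}\sum_z\omega(z)\varphi(v-\Delta_*z),\qquad\frac1{4A_1}\sum_z\omega(z)\Big(z+\frac{yL\Delta_*}2\Big)\varphi(v-\Delta_*z).$$
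Apply (21) with $m=2K$. Since the extra factor is affine in $z$, at least $2K-2$ derivatives fall on $\varphi$. By (22), both expressions are at most $C\tau\Delta_*^{2K-2}\psi(v)$ in absolute value, which is (20). By (21) with $F(z)=1/z$, the values of $\beta$ differ by
$$\frac{L\Delta_*}{2A_0}\Big|\sum_z\frac{\omega(z)}z\Big|\ \ge\ \frac{L\Delta_*}{2A_0(K+1)^{2K}}\ \ge\ C^{-1}c_0\,\varepsilon L\Delta_*^{3-2K}.\tag{24}$$

The larger of (23) and (24) is at least a constant times $r(\Delta)$. ∎

## D Proof of Proposition 1

Condition on the pretreatment data and the types. The groups are then fixed, and the pairs $(D_i,Z_i)$ are independent across units. Let group $g$ have size $n_g$ and average treatment probability $\bar\pi_g\in[\frac1{K+1},\frac K{K+1}]$. Let $\sigma_g^2$ be the variance of $k_i$ within the group, and let $\bar D$ be the overall treated share.

With bars and a subscript $g$ denoting group averages, a group containing controls contributes
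$$\frac{n_g}n\left(\overline{DZ}_g-\bar D_g\,\frac{\overline{(1-D)Z}_g}{1-\bar D_g}\right)$$
to $\bar D\hat\beta^{\mathrm{cl}}$. If $n_g>\sqrt n$, each average is within $O_p(n_g^{-1/2})$ of its conditional mean. Groups with $n_g\le\sqrt n$ contribute $O_p(n^{-1/2})$. Substituting the conditional means gives
$$\bar D\hat\beta^{\mathrm{cl}}=\sum_g\frac{n_g}n\,\frac{L\sigma_g^2}{(K+1)(1-\bar\pi_g)}+O_p(n^{-1/2})\ \ge\ \frac{L\,\Omega}{K+1}-O_p(n^{-1/2}),$$
where $\Omega=\sum_gn_g\sigma_g^2/n$.

Now condition only on the pretreatment data. The types are independent, with conditional variances $v_i$. Each $v_i$ is a fixed positive function of $L\sum_{t<0}X_{it}$, which is $\mathcal N(k_i,1)$ given $k_i$. Hence $n^{-1}\sum_iv_i$ converges in probability to a constant $v_K>0$ that depends only on $K$.

The conditional mean of $\Omega$ is at least $n^{-1}\sum_iv_i-GK^2/n$. Changing one $k_i$ changes $\Omega$ by at most $K^2/n$, so the Efron–Stein inequality bounds its conditional variance by $K^4/n$. Thus $\Omega\ge v_K/2$ with probability approaching one. Since $\beta=0$, $\bar D\le1$ and $n^{-1/2}=o(L)$, the claim follows. ∎
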